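# Chromosome-wise regression with many blocks: the exact trade-off between communication and efficiency

Claude

*Autonomous unpublished manuscript*

## Highlights

- The best efficiency of a Gaussian regression whose markers are split over many machines is found at every communication rate.
- One round of noisy fitted values is asymptotically as good as any interactive protocol.
- For blocks of equal genetic variance, the optimal allocation of bits changes form at heritability one half.

## Abstract

Genome-wide regressions are often fitted one chromosome at a time, which leaves the other chromosomes in the error term. We determine how much of the lost efficiency can be recovered by communication. The setting is a varying-coefficient model with independent Gaussian markers, Gaussian errors of known variance, and $K$ blocks whose genetic variances have known and comparable bounds. Each machine sees the outcomes and one block. The machines may interact freely, using on average $R$ bits per subject, block and basis function. We let $K$ and the number of relevant markers per block grow, with the total model complexity small relative to the sample size $n$. The effective sample size is then $nF(R)$, for an explicit concave function $F$. It determines both the exact minimax estimation risk and the sharp threshold for selecting almost all active markers. The lower bounds rest on a dimension-free inequality for estimating a sum of independent vectors, together with a matrix supermartingale along the transcript.

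**Keywords:** Communication complexity; Feature-distributed regression; Group selection; GWAS; Minimax risk; Varying-coefficient regression

## 1. Introduction

To select markers with time-varying effects in a genome-wide association study (GWAS), Pan and Zhao (2016) ran a weighted group lasso separately on each chromosome. They reasoned that markers on different chromosomes are nearly independent. Independence leaves the population coefficients unchanged, but the omitted chromosomes still inflate the variance of each fit. Zhao et al. (2024) quantified this loss for block-wise ridge estimators. Mixed-model software reduces it by subtracting a prediction built from the other chromosomes (Loh et al., 2015; Mbatchou et al., 2021). We ask how much the separate fits must tell each other to reach a given efficiency, whatever method is used.

We answer this exactly for independent Gaussian markers, in the limit of many blocks with many relevant markers each. Suppose, for example, that the blocks have equal genetic variance and that the overall signal-to-noise ratio is $\gamma$. With $R$ bits per subject, block and basis function, the best efficiency relative to a joint analysis is the least concave majorant of

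$$R\mapsto \frac{1}{1+\gamma4^{-R}}.$$

The same function governs estimation and high-dimensional selection. Unequal blocks lead to a water-filling version of the formula. Section 4 gives the precise growth conditions.

Most communication bounds in statistics concern data split by subjects (Duchi et al., 2014; Braverman et al., 2016). Splitting by variables goes back to Zhang and Berger (1988); see also Han and Amari (1998). Hadar et al. (2019) found the exact global minimax constant for a single correlation held by two interacting parties. Rahman and Wagner (2012) proved the optimality of binning for a class of non-interactive testing problems. Rahmani et al. (2025) and Tan and Han (2026) gave bounds on rates of convergence for covariance estimation. A recent preprint on feature-distributed regression (arXiv:2612.12417) identifies the order of communication needed to meet its accuracy requirements. These results do not give the efficiency at a prescribed positive rate when many machines interact.

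The difficulty is that the blocks become dependent once the outcome is known, and every machine needs their sum. In such problems binning saves bits (Wyner and Ziv, 1976), and lattice codes can save more (Krithivasan and Pradhan, 2009; Wagner, 2011). We show that these gains, and all gains from interaction, vanish as the number of blocks grows. A classical central limit theorem does not suffice, because the summands have dimension far larger than their number and laws chosen by the protocol. In particular, they need not satisfy a Poincaré inequality, as Johnson and Barron (2004) require. Lemma 1 supplies a dimension-free substitute that assumes only second moments.

Section 2 sets out the model and the efficiency function. Section 3 describes an optimal procedure. Section 4 states the theorems, and Section 5 illustrates them numerically. All proofs are in Appendix A.

## 2. Chromosome-wise procedures and the efficiency function

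We use the model of Pan and Zhao (2016) without its intercept. The outcomes of $n$ subjects at $T$ times equal $X\Theta B$ plus independent $N(0,\sigma^2)$ errors. Here $B$ is a $J\times T$ spline matrix of rank $J$, and we take $\sigma$ as known. Multiplying on the right by $B'(BB')^{-1/2}/\sigma$ discards only pure noise. After renaming the coefficients,

$$Y=\sum_{b=1}^K X_b\Theta_b+\mathcal E. \tag{1}$$

Each $X_b$ is $n\times P$ and each $\Theta_b$ is $P\times J$. All entries of $X_1,\dots,X_K,\mathcal E$ are assumed independent $N(0,1)$. Marker $p$ has design column $x_p$ and coefficient vector $\theta_p\in\mathbb R^J$. Its effect curve satisfies $\|\theta_p\|^2=\sum_k\beta_p(t_k)^2/\sigma^2$. Norms are Euclidean or Frobenius, and $\log$ is the natural logarithm.

Machine $b$ sees $X_b$, $Y$ and a shared random variable $\omega$ independent of the data. The machines write bits on a common board, one at a time. The choice of the next writer, and the decision to stop, may depend on $Y$, $\omega$ and the earlier bits. Each bit may depend on everything its writer has seen. Call the transcript $\Pi$. At the end, machine $b$ reports an estimate or a selected set for its block, computed from

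$$\mathcal D_b=(X_b,Y,\omega,\Pi).$$

The procedure has **rate $R$** if at most $nJKR$ bits are written. Rounds and computation are unrestricted. Fitting the blocks separately has rate zero.

For a known profile $\gamma=(\gamma_1,\dots,\gamma_K)$ with average $\bar\gamma$, let

$$\mathcal M_\gamma=\{\Theta:\ \Theta_b'\Theta_b\preceq(\gamma_b/K)I_J\text{ for all }b\}.$$

The largest heritability of a linear combination of the outcomes in this class is $h^2=\bar\gamma/(1+\bar\gamma)$. Let $\mathcal M_\gamma(s,\mu)$ be the subclass with at most $s$ nonzero rows per block, each of norm at least $\mu$.

Define

$$f_\gamma(r)=\max\Big\{\Big(1+\frac1K\sum_b\gamma_b4^{-r_b}\Big)^{-1}:\ r_b\ge0,\ \frac1K\sum_br_b\le r\Big\}. \tag{2}$$

The maximum is attained by reverse water-filling: $\gamma_b4^{-r_b}$ is the smaller of $\gamma_b$ and a common level. The **efficiency function** $F_\gamma$ is the least concave majorant of $f_\gamma$ on $[0,\infty)$.

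If all $\gamma_b\le\Gamma$, then $f_\gamma(r)\le f_\gamma(0)+r\Gamma\log4$. It follows that $F_\gamma(0)=1-h^2$. Using concavity and the fact that $v\mapsto1/(1+v)$ is 1-Lipschitz, we also get, for $t\ge0$,

$$0\le F_\gamma(R+t)-F_\gamma(R)\le t\Gamma\log4,\qquad |F_\gamma(R)-F_{\tilde\gamma}(R)|\le\frac1K\sum_b|\gamma_b-\tilde\gamma_b|. \tag{3}$$

## 3. Estimating procedure

### 3.1. Pilot fit

Each machine computes $\check\Theta_b=X_b'Y/n_0$ from the first $n_0=o(n)$ subjects. It then takes a nearest matrix $\hat\Theta_b$ satisfying $\hat\Theta_b'\hat\Theta_b\preceq(\gamma_b/K)I_J$. For selection, $\hat\Theta_b$ is also restricted to at most $s$ nonzero rows. The remaining steps use only the other subjects.

### 3.2. Publishing noisy fitted values

Fix a small $\eta>0$, with $\eta<R$ if $R>0$. Given rates $r_{ib}\ge0$, put

$$q_{ib}=4^{-r_{ib}},\qquad a_i=\Big(1+\frac1K\sum_b\gamma_bq_{ib}\Big)^{-1}.$$

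If $R=0$, take all $r_{ib}=0$ and write nothing. Otherwise, note that $F_\gamma$ is a supremum of two-point averages of $f_\gamma$. By dividing the subjects into two strata and using (3), we can arrange for large $n$ that

$$\sum_{i,b}r_{ib}\le nK(R-\eta),\qquad \sum_ia_i\ge n\{F_\gamma(R)-3\Gamma\eta\}. \tag{4}$$

Let $X_{ib}\in\mathbb R^P$ hold the markers of subject $i$ in block $b$. Machine $b$ publishes

$$u_{ib}=\sqrt{(1-q_{ib})K/\gamma_b}\ \hat\Theta_b'X_{ib}+\sqrt{q_{ib}}\ \xi_{ib}, \tag{5}$$

where the $\xi_{ib}$ are independent $N(0,I_J)$. Appendix A.7 shows that $\lfloor J\sum_ir_{ib}+\eta nJ\rfloor$ bits suffice, outside an event of exponentially small probability.

### 3.3. Refitting

Machine $b$ forms the residuals

$$e_i=y_i-\hat\Theta_b'X_{ib}-\sum_{c\ne b}\sqrt{(1-q_{ic})\gamma_c/K}\ u_{ic}.$$

For each of its markers it computes

$$w_p=\sum_ia_ix_{ip}^2,\qquad \tilde\theta_p=\hat\theta_p+\frac1{w_p}\sum_ia_ix_{ip}e_i. \tag{6}$$

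For estimation, it projects $\tilde\Theta_b$ onto the convex set $\{\Theta_b'\Theta_b\preceq(\gamma_b/K)I_J\}$. For selection, it reports the markers with $w_p\|\tilde\theta_p\|^2>2(1+\eta)^3\log(P/s)$, or the empty set if there are more than $2s$ of them.

## 4. Asymptotic properties

In Theorems 1 and 2, the quantities $J$, $R\ge0$ and $\Gamma\ge1$ are fixed. Everything else may vary with $n$, subject to $1/\Gamma\le\gamma_b\le\Gamma$. Infima are over all procedures of rate $R$ in model (1).

**Theorem 1 (Estimation).** *If $K\to\infty$, $P\to\infty$ and $KP=o(n)$, then*

$$\inf\ \sup_{\Theta\in\mathcal M_\gamma}\mathbb E\|\hat\Theta-\Theta\|^2=(1+o(1))\,\frac{KPJ}{nF_\gamma(R)}.$$

**Theorem 2 (Selection).** *Let $K\to\infty$, $s\to\infty$, $s/P\to0$ and $Ks\log P=o(n)$. Let $S$ be the set of nonzero rows, $\hat S$ the selected set, and*

$$\mathcal H_n=\inf\ \sup_{\Theta\in\mathcal M_\gamma(s,\mu)}\frac{\mathbb E|\hat S\triangle S|}{Ks},\qquad \rho_n=\frac{nF_\gamma(R)\,\mu^2}{2\log(P/s)}.$$

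1. *If $\liminf\rho_n>1$, then $\mathcal H_n\to0$.*
2. *If $\limsup\rho_n<1$, then $\liminf\mathcal H_n>0$.*

The procedure of Section 3 gives both upper bounds as $\eta$ is taken small. Theorem 2 allows $P$ to be much larger than $n$. The familiar formulas for a joint analysis have $F_\gamma(R)$ replaced by one, so $nF_\gamma(R)$ is an effective sample size.

Both lower bounds come from a finite-sample limit on how well the machines can learn the error. Write $\operatorname{mmse}(V\mid\mathcal G)=\mathbb E\|V-\mathbb E[V\mid\mathcal G]\|^2$.

**Theorem 3 (Learning the error).** *Let $z_1,\dots,z_K,\epsilon$ be independent in $\mathbb R^N$, with $\epsilon\sim N(0,I)$ and $z_b\sim N(0,\gamma_bI/K)$, where $0\le\gamma_b\le\Gamma$ and $\Gamma\ge1$. Suppose machine $b$ sees $z_b$, $y=\sum_cz_c+\epsilon$ and $\omega$. Then every protocol writing at most $NKR$ bits satisfies*

$$\frac1N\operatorname{mmse}(\epsilon\mid y,\omega,\Pi)\ \ge\ 1-F_\gamma(R)-20\,\Gamma^2K^{-1/4}.$$

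The error term depends neither on $N$ nor on the number of rounds. The proof has three parts. Splitting the noise in two different ways reduces the problem to independent inputs. Their sum is then nearly as hard to estimate as a Gaussian vector with a certain covariance matrix. Finally, the budget limits how far the eigenvalues of that matrix can fall.

## 5. Implications for GWAS

Suppose all $\gamma_b$ equal $\gamma$. Then $f_\gamma(r)=1/(1+\gamma4^{-r})$ is a logistic curve with its inflection at $r=\log_4\gamma$. There are two regimes.

If $h^2\le1/2$, then $F_\gamma=f_\gamma$, and it is optimal to describe all subjects at the same rate.

If $h^2>1/2$, let $r_*>0$ solve $f_\gamma(r_*)-f_\gamma(0)=r_*f_\gamma'(r_*)$. On $(0,r_*)$ the function $F_\gamma$ is linear and strictly above $f_\gamma$. It is then optimal to describe a fraction $R/r_*$ of the subjects at rate $r_*$ and to say nothing about the rest. For $h^2=0.8$, $r_*\approx1.48$.

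**Table 1.** Limiting efficiency $F_\gamma(R)$ for equal blocks.

| $h^2$ | $R=0$ | $R=0.5$ | $R=1$ | $R=2$ |
|---|---|---|---|---|
| 0.3 | 0.70 | 0.82 | 0.90 | 0.97 |
| 0.5 | 0.50 | 0.67 | 0.80 | 0.94 |
| 0.8 | 0.20 | 0.36 | 0.51 | 0.80 |

In the regimes of Theorems 1 and 2, separate fitting therefore loses the fraction $h^2$ of the sample in the minimax sense, whichever penalty is used.

## 6. Conclusion

For Gaussian regression split into many blocks, one explicit function describes what communication can achieve in both estimation and selection. One round of noisy fitted values attains it.

The results are limits in $K$. The error term in Theorem 3 is not optimized and is uninformative at $K=24$, so Table 1 is not a proved bound for the human chromosomes themselves. We have also assumed independent Gaussian markers, known variances, and the same bound on genetic variance in every direction of the spline space. Discrete genotypes, direction-dependent bounds and model complexity proportional to $n$ are not covered.

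## Appendix A. Proofs

### A.1. Standard facts

Two properties of protocols follow directly from the definition.

**(P1)** Given the common data, each event $\{\Pi=\pi\}$ is a product set in the machines' inputs. So conditionally independent groups of inputs remain so given $\Pi$.

**(P2)** Fix the common data and the inputs outside a set of machines. The bits written by that set then form a prefix-free code for $\Pi$. So the conditional entropy of $\Pi$ is at most $\log2$ times their expected number.

We also use the following published results. Eigenvalues $\lambda_k$ are in decreasing order.

**(T1)** For symmetric $H$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices (Lieb, 1973). It is also nondecreasing, since $\log$ is operator monotone.

**(T2)** The logarithm is operator concave. By Ky Fan's majorization, $\operatorname{tr}\phi(\sum_\tau A_\tau)\ge\sum_k\phi(\sum_\tau\lambda_k(A_\tau))$ for concave $\phi$ and $A_\tau\succeq0$ (Bhatia, 1997).

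**(T3)** Let $g,u$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Conditional expectation from one to the other multiplies the Hermite component of degree $k$ by $\varrho^k$. If $e\to g\to u$ is a Markov chain, then $I(e;u)\le\varrho^2I(e;g)$. This is the entropy decay implied by the logarithmic Sobolev inequality (Gross, 1975).

**(T4)** A vector $x$ with relative entropy $D(x)$ from $N(0,I)$ can be coupled with $u\sim N(0,I)$ so that $\mathbb E\|x-u\|^2\le2D(x)$ (Talagrand, 1996).

**(T5)** Let $e$ be square integrable and $W$ an independent Brownian motion. Put $\xi_t=te+W_t$ and $\hat e_t=\mathbb E[e\mid\xi_{[0,t]}]=\mathbb E[e\mid\xi_t]$. Then $W_t+\int_0^t(e-\hat e_v)\,dv$ is a Brownian motion adapted to $\xi$ (Liptser and Shiryaev, 2001). Moreover, $I(e;\xi_{[0,t]})=\frac12\int_0^t\mathbb E\|e-\hat e_v\|^2dv$ (Duncan, 1970).

Throughout, $\phi(v)=v/(1+v)$.

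### A.2. A dimension-free bound for sums

Dividing the noise among the summands is a classical device (Verdú and Guo, 2006). Here we divide the same noise in many different ways and combine the resulting errors.

**Lemma 1.** *Let $v_1,\dots,v_M$ be independent square-integrable vectors in $\mathbb R^N$, where $M=Gm$ for positive integers $G,m$. Let $V=\sum_bv_b$ and let $\zeta\sim N(0,I)$ be independent of them. Put*

$$C_b=\mathbb E\operatorname{Cov}(v_b\mid v_b+\zeta/\sqrt m),\qquad C=\sum_bC_b.$$

*Then*

$$\operatorname{mmse}(V\mid V+\zeta)\ge\operatorname{tr}\phi(C)-\frac Gm\operatorname{tr}C.$$

*Proof.* Divide the indices into $G$ cells of size $m$. Take fresh independent standard normal vectors $\zeta_b^0$ and set

$$\zeta_b=\zeta/\sqrt m+\zeta_b^0-(\text{average of }\zeta^0_c\text{ over the cell of }b).$$

Within a cell, the $\zeta_b$ are independent standard normal and $\sum\zeta_b/\sqrt m=\zeta$. Different cells are independent given $\zeta$. Define

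$$\xi_b=v_b+\zeta_b/\sqrt m,\qquad d_b=v_b-\mathbb E[v_b\mid\xi_b],\qquad U=\sum_bd_b.$$

The vector $d_b$ has mean zero given the $\xi_c$ in its cell and the $v_c$ outside its cell. These variables determine $V+\zeta$. Hence $\mathbb E[U\mid V+\zeta]=0$. Also $d_b$ is independent of $v_c$ for $c\ne b$, so $\mathbb E[UV']=C$.

We next bound $\mathbb E[UU']$. The cells are independent given $\zeta$, and the $d_b$ within one cell are unconditionally independent. Therefore

$$\mathbb E\operatorname{Cov}(U\mid\zeta)\preceq\sum_{\text{cells}}\operatorname{Cov}\Big(\sum_{b\in\text{cell}}d_b\Big)=C.$$

Since $\zeta_b=\sqrt m(\xi_b-v_b)$, we have $\mathbb E[d_b\zeta_b']=-\sqrt m\,C_b$. Thus $\mathbb E[d_b\mid\zeta_b]$ has mean zero and linear Hermite component $-\sqrt m\,C_b\zeta_b$. The correlation between $\zeta_b$ and $\zeta$ is $m^{-1/2}$, so (T3) gives

$$\mathbb E[d_b\mid\zeta]=-C_b\zeta+\psi_b,\qquad \mathbb E\|\psi_b\|^2\le m^{-2}\operatorname{tr}C_b,$$

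with $\psi_b$ orthogonal to all affine functions of $\zeta$. For $\psi=\sum_b\psi_b$, the Cauchy–Schwarz inequality gives $\mathbb E\|\psi\|^2\le(M/m^2)\operatorname{tr}C=(G/m)\operatorname{tr}C$. Altogether,

$$\mathbb E[UU']\preceq C+C^2+\mathbb E[\psi\psi'].$$

Let $A=(I+C)^{-1}$. Since $AU$ has mean zero given $V+\zeta$,

$$\operatorname{mmse}(V\mid V+\zeta)\ge2\,\mathbb E\langle V,AU\rangle-\mathbb E\|AU\|^2\ge\operatorname{tr}(AC)-\mathbb E\|\psi\|^2.\qquad\square$$

### A.3. The spectrum left by a protocol

An entropy bound controls only a determinant, in which large eigenvalues could offset many small ones. The next lemma excludes this. Its use of (T1) follows Tropp (2012).

**Lemma 2.** *Let the inputs of a deterministic protocol be independent vectors $v_b\sim N(0,\sigma_b^2I_N)$. Define $C_b$ as in Lemma 1, under the conditional law given $\Pi$. Let $\tau$ be a set of $m$ machines with the same variance $\sigma_\tau^2$, and put $\kappa=\sigma_\tau^2/(1+m\sigma_\tau^2)$. Then there are functions $r_1,\dots,r_N\ge0$ of $\Pi$ such that*

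$$\lambda_k\Big(\sum_{b\in\tau}C_b\Big)\ge m\kappa\,4^{-r_k},\qquad \mathbb E\sum_kr_k\le\frac1m\Big\{N+\sum_{b\in\tau}\frac{I(v_b;\Pi)}{\log2}\Big\}.$$

*Proof.* If $\kappa=0$, take all $r_k=0$. Otherwise define $C_b$ at every node of the protocol tree that has positive probability. For $b\in\tau$ it is positive definite, and it equals $\kappa I$ at the root. Put

$$L=\frac1m\sum_{b\in\tau}\log(C_b/\kappa).$$

When machine $b$ writes a bit, only $C_b$ changes, by (P1). The conditional mean of its new value is at most its old value, by the law of total covariance. So (T1) makes $\operatorname{tr}e^{mL}$ a supermartingale starting at $N$. Since $x_+\le e^x$, at the end of the protocol

$$\mathbb E\sum_k\lambda_k(L)_+\le N/m. \tag{7}$$

Let $\xi_b=v_b+\zeta/\sqrt m$. The Gaussian law maximizes entropy for a given covariance, and $I(v_b;\Pi\mid\xi_b)\le I(v_b;\Pi)$. Hence

$$\tfrac12\mathbb E\log\det(2\pi eC_b)\ge h(v_b\mid\xi_b,\Pi)\ge\tfrac N2\log(2\pi e\kappa)-I(v_b;\Pi).$$

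It follows that

$$\mathbb E\operatorname{tr}L\ge-\frac2m\sum_{b\in\tau}I(v_b;\Pi). \tag{8}$$

Set $r_k=\max\{-\lambda_k(L),0\}/\log4$. The second claim follows from (7) and (8). The first follows from $\log(\sum_{b\in\tau}C_b/(m\kappa))\succeq L$, which holds by (T2). $\square$

### A.4. Proof of Theorem 3

The claim is trivial for $K<16$. Otherwise put $G=\lfloor K^{1/4}\rfloor\ge2$, $m=G^2$ and $M=G^3$. We repeatedly reveal extra variables, which can only lower the mmse. Revealing variables to create conditional independence is a standard step in multiterminal converses (Wagner et al., 2008).

**Step 1: rounding the profile.** Any $\gamma_b$ may be lowered, by splitting off an independent part of $z_b$ and appending it to $\omega$. Sort the $\gamma_b$ in decreasing order and divide the first $G^4$ into $G$ consecutive classes of size $G^3$. Lower each to the minimum in its class, and lower the remaining ones to zero.

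Since $1-G^4/K\le4/G$, the average change is at most $5\Gamma/G$. By (3), this changes $F_\gamma(R)$ by at most $5\Gamma/G$. We keep the notation $\gamma$ for the rounded profile.

Form $G$ groups of $M$ machines, each containing $m$ machines from every class. Let $Z_g$ be the sum of the $z_b$ in group $g$.

**Step 2: separating the groups.** Write $\epsilon=\sum_g\epsilon_g$ with independent $\epsilon_g\sim N(0,I/G)$, and reveal every $y_g=Z_g+\epsilon_g$. These determine $y$. Given them and $\omega$, the groups are independent, and by (P1) they remain so given $\Pi$. Thus

$$\operatorname{mmse}(\epsilon\mid y,\omega,\Pi)\ge\sum_g\operatorname{mmse}(Z_g\mid y_1,\dots,y_G,\omega,\Pi).$$

In the $g$th term, also reveal the inputs $z_{-g}$ outside the group. Then the $\epsilon_h$ with $h\ne g$ are known. Only their sum matters, because their deviations from their average are independent of everything else.

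Put $\zeta=(G\epsilon_g-\epsilon)/\sqrt{G-1}$. This vector is standard normal and independent of $(z,\epsilon,\omega)$. The pairs $(Z_g+\epsilon_g,\ \epsilon-\epsilon_g)$ and $(Z_g+\epsilon,\ \sqrt{G-1}\,Z_g+\zeta)$ determine each other. So the $g$th term is at least

$$\operatorname{mmse}\big(Z_g\mid\omega,\ z_{-g},\ Z_g+\epsilon,\ \Pi,\ \sqrt{G-1}\,Z_g+\zeta\big). \tag{9}$$

The protocol does not see the last observation.

**Step 3: separating the machines in a group.** Split the noise again, as $\epsilon=\sum_{b\in g}\epsilon^b$, with independent $\epsilon^b\sim N(0,I/M)$ that are also independent of $(z,\omega,\zeta)$. Reveal

$$\mathcal G=\big(\omega,\ z_{-g},\ (z_b+\epsilon^b)_{b\in g}\big).$$

Given $\mathcal G$, the vector $y$ is fixed. The vectors $v_b=\sqrt{G-1}\,(z_b-\mathbb E[z_b\mid\mathcal G])$, $b\in g$, are independent $N(0,\sigma_b^2I)$ with

$$\sigma_b^2=\frac{(G-1)\gamma_b/K}{1+M\gamma_b/K}.$$

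The protocol is now a deterministic protocol on these inputs. With $V=\sum_{b\in g}v_b$, the quantity (9) is at least

$$G^{-1}\operatorname{mmse}(V\mid\mathcal G,\Pi,V+\zeta).$$

**Step 4: applying the lemmas.** Put $\kappa_b=\sigma_b^2/(1+m\sigma_b^2)$ and $\tilde\gamma_b=K\kappa_b/G$, with $\tilde\gamma_b=0$ outside the classes. Both $M\gamma_b/K$ and $m\sigma_b^2$ are at most $\Gamma/G$. Hence

$$0\le\gamma_b-\tilde\gamma_b\le3\Gamma^2/G. \tag{10}$$

By (P1), Lemma 1 applies given $(\mathcal G,\Pi)$. Since $\mathbb E\operatorname{tr}C\le N\sum_{b\in g}\kappa_b\le N\Gamma$, it yields

$$\operatorname{mmse}(V\mid\mathcal G,\Pi,V+\zeta)\ge\mathbb E\operatorname{tr}\phi(C)-N\Gamma/G.$$

Given $\mathcal G$, apply Lemma 2 to the machines of each class $\tau$ in the group, obtaining rates $r_{\tau k}$. Note that $m\kappa_\tau=G^3\tilde\gamma_\tau/K$ and that a whole class has $G^3$ members. By (T2) and definition (2),

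$$\operatorname{tr}\phi(C)\ge\sum_k\phi\Big(\frac{G^3}K\sum_\tau\tilde\gamma_\tau4^{-r_{\tau k}}\Big)\ge\sum_k\Big\{1-F_{\tilde\gamma}\Big(\frac{G^3}K\sum_\tau r_{\tau k}\Big)\Big\}.$$

Let $\ell_g$ be the expected number of bits written by group $g$. Independence and (P2) give $\sum_{b\in g}I(v_b;\Pi\mid\mathcal G)\le\ell_g\log2$. So the argument of $F_{\tilde\gamma}$, averaged over $k$, $g$ and all randomness, is at most

$$\frac1G\sum_g\frac{G^3}K\Big(\frac Gm+\frac{\ell_g}{mN}\Big)\le G^{-2}+R.$$

Jensen's inequality now gives

$$\frac1N\operatorname{mmse}(\epsilon\mid y,\omega,\Pi)\ge1-F_{\tilde\gamma}(R+G^{-2})-\Gamma/G.$$

By (3), (10) and Step 1, the total error is at most

$$\frac{5\Gamma+3\Gamma^2+\Gamma}G+\frac{\Gamma\log4}{G^2}\le\frac{10\Gamma^2}G\le20\,\Gamma^2K^{-1/4}.\qquad\square$$

### A.5. From the error to a single marker

The next lemma uses couplings of small mutual information. Such couplings with a Gaussian vector are studied by Bai et al. (2023), and are related to integrated mmse in arXiv:2612.49174.

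**Lemma 3.** *Let $x,e$ be independent square-integrable vectors in $\mathbb R^n$, with $\mathbb Ee=0$ and $D(x)<\infty$. For $0<\mu\le\sqrt\delta$ and independent $\zeta\sim N(0,I)$,*

$$\mathbb E_x\log\mathbb E_e\exp(\mu\langle x,e\rangle)\ge\frac{\mu^2}2\operatorname{mmse}(e\mid\sqrt\delta\,e+\zeta)-\mu^2\sqrt{2D(x)\,\mathbb E\|e\|^2/\delta}.$$

*Proof.* By the Gibbs variational principle, the left side is at least $\mu\,\mathbb E\langle x,e\rangle-I(x;e)$ under any coupling of the two laws. We construct a suitable one.

In the notation of (T5), put

$$g=\delta^{-1/2}\Big\{W_\delta+\int_0^\delta(e-\hat e_t)\,dt\Big\},\qquad \bar m=\frac1\delta\int_0^\delta\mathbb E\|e-\hat e_t\|^2dt.$$

Then $g\sim N(0,I)$, $\mathbb E\langle g,e\rangle=\sqrt\delta\,\bar m$ and $I(g;e)\le\delta\bar m/2$.

Let $\varrho=\mu/\sqrt\delta$ and $u=\varrho g+\sqrt{1-\varrho^2}\,g^0$, with $g^0$ a fresh standard normal vector. Generate $x$ from $u$ by the coupling in (T4). Then $\mathbb E\langle u,e\rangle=\mu\bar m$, and (T3) gives

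$$I(x;e)\le\mu^2\bar m/2,\qquad \mathbb E\|\mathbb E[e\mid u]\|^2\le\varrho^2\,\mathbb E\|e\|^2.$$

Consequently,

$$|\mathbb E\langle x-u,e\rangle|=|\mathbb E\langle x-u,\mathbb E[e\mid u]\rangle|\le\varrho\sqrt{2D(x)\,\mathbb E\|e\|^2}.$$

Combine these bounds with $\bar m\ge\operatorname{mmse}(e\mid\sqrt\delta\,e+\zeta)$. $\square$

Fix $0<\delta\le1/2$. Call $\Theta$ *anchored* if, in every block, the first $J$ rows form the matrix $\sqrt{(1-\delta)\gamma_b/K}\,I_J$ and the other rows have total squared norm at most $\delta\gamma_b/K$. Call the markers in those other rows *free*. Anchored matrices belong to $\mathcal M_\gamma$.

For a free marker $p$ in block $b$, let $\mathcal K_{pj}$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta^-})$ between the laws of $\mathcal D_b$, where $\Theta^-$ has $\theta_{pj}$ lowered by $\mu$.

**Lemma 4.** *Let $\Theta$ be anchored and $0<\mu\le\sqrt\delta$. Let $\mathcal A$ be a set of pairs $(p,j)$ that contains exactly $q$ free markers for each block and each $j\le J$. For every procedure of rate $R$,*

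$$\frac1{|\mathcal A|}\sum_{\mathcal A}\mathcal K_{pj}\le\frac{n\mu^2}2\Big\{F_\gamma(R)+2\Gamma\delta+21\Gamma^2K^{-1/4}+\sqrt{\frac{8(1+JR)}{\delta q}}\Big\}.$$

*Proof.* Let $\mathcal E_j$ be the $j$th column of $\mathcal E$. The likelihood ratio of the full data is $\exp(-\mu\langle x_p,\mathcal E_j\rangle-\mu^2\|x_p\|^2/2)$. Hence

$$\mathcal K_{pj}=\frac{n\mu^2}2-\mathbb E\log\mathbb E[\exp(-\mu\langle x_p,\mathcal E_j\rangle)\mid\mathcal D_b].$$

Put $\mathcal F_b=(X_b\Theta_b,Y,\omega,\Pi)$. Given $(X_b\Theta_b,Y,\omega)$, the matrix $X_b$ is independent of the other blocks, and these determine $\mathcal E$. By (P1), $X_b$ and $\mathcal E$ are therefore independent given $\mathcal F_b$.

Apply Lemma 3 conditionally on $\mathcal F_b$, with $x=x_p$ and $e=\mathbb E[\mathcal E_j\mid\mathcal F_b]-\mathcal E_j$. The centering contributes nothing on average, since $\mathbb E\langle x_p,\mathbb E[\mathcal E_j\mid\mathcal F_b]\rangle=\mathbb E\langle x_p,\mathcal E_j\rangle=0$. By the Cauchy–Schwarz inequality,

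$$\mathcal K_{pj}\le\frac{\mu^2}2(n-m_{bj})+\mu^2\sqrt{2nI(x_p;\mathcal F_b)/\delta}, \tag{11}$$

where $m_{bj}=\operatorname{mmse}(\mathcal E_j\mid\mathcal F_b,\sqrt\delta\,\mathcal E+\zeta)$ and $\zeta$ is a fresh standard normal matrix.

*The information terms.* Let $X_b^\circ$ hold the free columns of block $b$. The Gaussian channel formula gives $I(X_b^\circ;X_b\Theta_b)\le n\delta/\{2(1-\delta)\}\le n/2$.

Let $\ell_b$ be the expected number of bits written by machine $b$. Conditioning also on the other blocks, which are conditionally independent of $X_b$, and using (P2), we get

$$I(X_b^\circ;\Pi\mid X_b\Theta_b,Y,\omega)\le\ell_b\log2.$$

The columns are independent. So the sum of $I(x_p;\mathcal F_b)$ over all blocks and their free markers is at most $nK(1+JR)$. A marker occurs at most $J$ times in $\mathcal A$, and $|\mathcal A|=KJq$. The average of $I(x_p;\mathcal F_b)$ over $\mathcal A$ is thus at most $n(1+JR)/q$.

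*The mmse terms.* Append $X_b$ and all free columns to $\omega$. What remains is the setting of Theorem 3 with $N=nJ$. Here $z_b=0$, and for $c\ne b$ the vector $z_c$ is the contribution of the first $J$ markers of block $c$.

The extra observation amounts to a second measurement of $\sum_cz_c$, with independent noise of variance $1/\delta$. The precision-weighted average of the two measurements has noise variance $1/(1+\delta)$. Their difference is independent of that noise and of the inputs, so it too can be appended to $\omega$.

After rescaling, Theorem 3 applies with profile $(1-\delta^2)\gamma_c$ for $c\ne b$ and zero for $b$. Scaling back costs a factor $1/(1+\delta)$. By (3),

$$\frac1{nJ}\sum_jm_{bj}\ge1-F_\gamma(R)-\delta-\Gamma\delta^2-\Gamma/K-20\Gamma^2K^{-1/4}.$$

Averaging (11) over $\mathcal A$ completes the proof. $\square$

### A.6. Lower bounds in Theorems 1 and 2

Recall that $F_\gamma(R)\ge1/(1+\Gamma)$.

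*Estimation.* Take an anchored $\Theta$ whose free entries are independent with density $t^{-1}\cos^2(\pi\theta/2t)$ on $[-t,t]$, where $t^2=\delta/(\Gamma KPJ)$. This density has Fisher information $\pi^2/t^2=o(n)$.

Let $\mathcal I_{pj}(\Theta)$ be the Fisher information of $\mathcal D_b$ for $\theta_{pj}$. If $\Lambda$ is the likelihood ratio of $\mathcal D_b$, then $\mathcal K_{pj}=\mathbb E[\Lambda-1-\log\Lambda]$. As $\mu\to0$, $(1-\Lambda)/\mu$ tends to the score in $L^1$. Fatou's lemma therefore gives $\mathcal I_{pj}\le\liminf_{\mu\to0}2\mathcal K_{pj}/\mu^2$.

By Lemma 4 with $q=P-J$, the average of $\mathcal I_{pj}$ over the free entries is at most $n\{F_\gamma(R)+2\Gamma\delta+o(1)\}$, uniformly over anchored $\Theta$. The van Trees inequality (Gill and Levit, 1995) states that

$$\mathbb E(\hat\theta_{pj}-\theta_{pj})^2\ge\frac1{\mathbb E\,\mathcal I_{pj}+\pi^2/t^2}.$$

Summing and using Jensen's inequality, the Bayes risk is at least

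$$\frac{K(P-J)J}{n\{F_\gamma(R)+2\Gamma\delta+o(1)\}}.$$

Let $n\to\infty$ and then $\delta\to0$.

*Selection.* Put $q=\lfloor(s-J)/J\rfloor$ and $L=\lfloor(P-J)/(Jq)\rfloor$, so that $\log L\sim\log(P/s)$. In each block form $Jq$ disjoint sets of $L$ free markers, and give each label $j\le J$ to $q$ of these sets. Independently in each set, choose one marker uniformly and put $\theta_{pj}=\mu$, where $j$ is the label. All other free entries are zero.

Since $\limsup\rho_n<1$, we have $Ks\mu^2\to0$. With the first $J$ rows of each block as above, $\Theta$ is therefore anchored and lies in $\mathcal M_\gamma(s,\mu)$ for large $n$.

Consider one set and condition on the choices in all the others. Removing its active marker gives a law of $\mathcal D_b$ that does not depend on which marker was chosen. So the conditional mutual information between the choice and $\mathcal D_b$ is at most $\mathbb E\,\mathcal K_{pj}$, evaluated at the chosen pair.

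Guess the choice to be the selected marker of the set when exactly one is selected, and guess arbitrarily otherwise. A wrong guess implies a selection error in that set. Let $\bar p_e$ be the probability of a wrong guess, averaged over the sets. Fano's inequality and Lemma 4 give

$$(1-\bar p_e)\log L-\log2\le\frac{n\mu^2}2\{F_\gamma(R)+2\Gamma\delta+o(1)\}.$$

For small $\delta$, this bounds $\bar p_e$ away from zero, uniformly over procedures. There are $KJq\sim Ks$ sets, so $\liminf\mathcal H_n>0$. $\square$

### A.7. Upper bounds in Theorems 1 and 2

Constants below depend only on $J$, $\Gamma$ and $\eta$.

*The pilot.* By the nearest-point property,

$$\|\hat\Theta_b-\Theta_b\|^2\le2\langle\hat\Theta_b-\Theta_b,\check\Theta_b-\Theta_b\rangle.$$

The entries of $\check\Theta_b-\Theta_b$ are averages of $n_0$ independent centered variables with bounded subexponential norms. Put $\Delta=\|\hat\Theta-\Theta\|$.

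For estimation, the display gives $\mathbb E\Delta^2=O(KP/n_0)$. For selection, $\hat\Theta_b-\Theta_b$ has at most $2s$ nonzero rows. Bernstein's inequality for the largest entry then gives $\mathbb E\Delta^2=O(Ks\log P/n_0)$ when $n_0\ge\log P$. In either case we can choose $n_0=o(n)$ with $\mathbb E\Delta^2\to0$. We now condition on the pilot subjects.

*The bit count.* We use rejection sampling with shared randomness (Harsha et al., 2010). Let $\Lambda_b$ be the density of $(u_{ib})_i$ given $X_b$, relative to the standard normal law. By (5),

$$\log\Lambda_b=J\log2\sum_ir_{ib}+\frac12\sum_i\big(\|u_{ib}\|^2-\|\xi_{ib}\|^2\big).$$

Averaged over $X_b$, the $u_{ib}$ are independent centered Gaussian vectors with covariance at most $I_J$. Let $\ell=\lfloor J\sum_ir_{ib}+\eta nJ\rfloor$ and $\Lambda_*=2^\ell e^{-\eta nJ/4}$. Chi-square tail bounds give $\mathbb P(\Lambda_b>\Lambda_*)=O(e^{-cn})$ for some $c>0$.

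Let $\omega$ supply $2^\ell$ independent standard normal candidates. Machine $b$ accepts each with probability $(\Lambda_b/\Lambda_*)\mathbf 1\{\Lambda_b\le\Lambda_*\}$ and writes the index of the first accepted one. That candidate has the law (5) conditioned on $\Lambda_b\le\Lambda_*$.

Given $X_b$, the probability that none is accepted is at most $\exp\{-e^{\eta nJ/4}\,\mathbb P(\Lambda_b\le\Lambda_*\mid X_b)\}$. So all $K$ messages can be coupled with (5) outside an event of probability $O(Ke^{-cn})$. By (4), the rate is at most $R$.

The estimation loss is bounded and the selection loss is at most $3Ks$. The exceptional event is therefore negligible, and we may assume (5) exactly.

*The refit.* Writing $\epsilon_i$ for the $i$th row of $\mathcal E$,

$$e_i=\sum_c(\Theta_c-\hat\Theta_c)'X_{ic}+\Big[\epsilon_i+\sum_{c\ne b}\Big\{q_{ic}\hat\Theta_c'X_{ic}-\sqrt{q_{ic}(1-q_{ic})\gamma_c/K}\ \xi_{ic}\Big\}\Big].$$

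The bracket has covariance at most $I_J/a_i$. The first sum, with marker $p$ removed, has covariance at most $\Delta^2I_J$. Hence the vectors $e_i-x_{ip}(\theta_p-\hat\theta_p)$ are independent, centered Gaussian and independent of $x_p$, with covariances at most $(1+\Delta)^2I_J/a_i$. By (6), given the pilot and $x_p$,

$$\tilde\theta_p-\theta_p\sim N(0,\Sigma_p),\qquad \Sigma_p\preceq(1+\Delta)^2I_J/w_p. \tag{12}$$

All $a_i$ lie in $[1/(1+\Gamma),1]$. So $w_p/\sum_ia_i\to1$ in probability, and comparison with a chi-square variable gives $\mathbb E[1/w_p]=(1+o(1))/\sum_ia_i$.

*Estimation.* Projection onto a convex set containing $\Theta_b$ does not increase the loss. By (4) and (12), the risk is at most

$$(1+o(1))\frac{KPJ}{n\{F_\gamma(R)-3\Gamma\eta\}}.$$

Letting $\eta\to0$ proves Theorem 1.

*Selection.* Choose $\eta$ so small that $\liminf\mu^2\sum_ia_i/\{2\log(P/s)\}>(1+\eta)^3$. The event $\Delta>\eta$ has vanishing probability and contributes $o(Ks)$ to the risk.

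On its complement, (12) shows that a null marker passes the threshold with probability at most

$$\mathbb P\{\chi^2_J>2(1+\eta)\log(P/s)\}=o(s/P).$$

For an active marker, $\sqrt{w_p}\,\|\tilde\theta_p\|\ge\sqrt{w_p}\,\mu-O_{\mathbb P}(1)$, so it is missed with probability $o(1)$. Replacing a list of more than $2s$ markers by the empty set never increases the loss. All these bounds are uniform over $\mathcal M_\gamma(s,\mu)$, so $\mathcal H_n\to0$. $\square$
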